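\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{natbib}

\newcommand{\cV}{\mathcal{V}_H}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{The Smallest Detectable Hellinger Dependence\\ for H\"older Densities, and the Cost of Using Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest value of the Hellinger dependence measure of Yang and Jones (2026) that an independence test can uniformly detect is determined up to constant factors. The conditional densities lie in a sufficiently large H\"older ball of any order $s>0$ on $[0,1]^d$, and they may vanish. For a binary variable whose probabilities are bounded below, the detection boundary is $n^{-s(2s+d)/\{(s+d)(4s+d)\}}$. This is polynomially larger than what can be detected when the marginal density of the continuous variable is known. The boundary is also found when the categories are numerous or rare. If $d=1$, $s>1$, and there is a fixed number of categories with probabilities bounded below, then tests based on ranks have the strictly larger boundary $n^{-s/(2s+2)}$. For univariate densities with bounded second derivatives, the two boundaries are $n^{-10/27}$ and $n^{-1/3}$.
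\end{abstract}

\section{Introduction}
\label{sec:intro}

A measure of dependence is easier to interpret when one knows how small a value can be distinguished from zero. For example, an insurer who finds no significant association between vehicle model and claim amount will want to know how much association could have gone unnoticed. This question is studied here for a multinomial variable and a continuous variable.

Suppose $X$ takes the values $1,\ldots,J$ with probabilities $p_1,\ldots,p_J$, and $Y\mid X=j$ has density $f_j$. \citet{yang} introduced the measure
\[
\cV=\cV(X,Y)=\left[\frac{1}{J(J-1)}\sum_{l<j}\int\left(\sqrt{f_l}-\sqrt{f_j}\right)^2\right]^{1/2},
\]
which is zero exactly under independence and is unchanged by one-to-one transformations of $Y$. They assume that the $f_j$ have bounded second derivatives and impose no lower bound on the densities. Their Theorem~2.2 states that, under independence and with bounded support, their estimator of $\cV^2$ fluctuates on the scale $n^{-9/10}$ at the usual bandwidth. They derive a test from this result. To remove the unknown size of the support from the test statistic, they suggest first transforming $Y$ by its empirical distribution function. Two questions follow. Can any test detect $\cV^2$ on the scale $n^{-9/10}$? Is anything lost by passing to ranks?

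The classical minimax theory of testing concerns $L^p$ distances. For densities of smoothness $s$ in dimension $d$, the $L^2$ boundary is $n^{-2s/(4s+d)}$ for both the one-sample and the two-sample problem \citep{ingster,arias}; see \citet{berrett} for independence testing. Hellinger distance is not comparable to $L^2$ distance when the densities may vanish. \citet{gerber} obtained the one-sample Hellinger boundary $n^{-s/(2s+d)}$ for $s\le1$. To our knowledge, the two-sample Hellinger boundary has not been determined for any $s$. Tests with many groups have been studied by \citet{zhan}, \citet{kim} and \citet{cai}, under other notions of separation.

More is known about Hellinger distance on finite alphabets. \citet{dk} treat two-sample testing, and \citet{seyfried} treat independence testing; see also the recent preprint \citep{quantum}. Their lower bounds conceal light cells among heavy ones, an idea that goes back to \citet{batu}. We use that idea as well. However, a smooth density cannot place heavy and light cells side by side, so the discrete rates do not carry over.

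We determine the detection boundary for $\cV$ for every smoothness and dimension, with no logarithmic gap, and uniformly in the number of categories and the lower bound on their probabilities. We also determine the boundary for rank tests when $d=1$, $s>1$, and these last two quantities are fixed. In the binary setting of \citet{yang}, with support in the unit interval, the smallest detectable value of $\cV^2$ has order $n^{-20/27}$. After the rank transformation it has order $n^{-2/3}$, whatever statistic is used. The loss from ranks is proved by embedding the random coin tossing model of \citet{harris} in a family of smooth densities.

Section~\ref{sec:binary} gives the results for binary $X$. Section~\ref{sec:multi} extends them to multinomial $X$ and constructs a test that attains the boundary. Section~\ref{sec:final} discusses what remains open. The proofs are in the Appendix.

\section{Binary and Continuous Variables}
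\label{sec:binary}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, with $Y\in[0,1]^d$, and let $g=\sum_jp_jf_j$ be the density of $Y$. For $s>0$, put $r=\lceil s\rceil-1$ and
\[
[f]_s=\max_{|\mathbf{k}|=r}\ \sup_{y\ne y'}\frac{|\partial^{\mathbf{k}}f(y)-\partial^{\mathbf{k}}f(y')|}{\|y-y'\|^{s-r}}.
\]
The model consists of all distributions that satisfy the following assumption.

\begin{assumption}
\label{as:model}
For $j=1,\ldots,J$, $p_j\ge p_*>0$ and $[f_j]_s\le L$.
\end{assumption}

The upper bounds hold for every $L$. The lower bounds require $L\ge L_0$, where $L_0$ depends only on $s$ and $d$. They use only infinitely differentiable densities with compact support in $(0,1)^d$. When $s=2$ and $d=1$, these densities satisfy Assumption~2.1 of \citet{yang} with bounds that do not depend on $n$.

Fix $\alpha\in(0,1/2)$. The \emph{detection boundary} $\rho_n$ is the infimum of those $t>0$ for which some test, possibly randomized, rejects with probability at most $\alpha$ at every member of the model with $\cV=0$, and with probability at least $1-\alpha$ at every member with $\cV>t$. Since $\cV\le1$, also $\rho_n\le1$.

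Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s,d,L,\alpha$, and also on $J$ and $p_*$ when these are declared fixed. The symbol $\asymp$ denotes equality up to such constants, and
\[
\delta_n=n^{-s/(s+d)}.
\]

\subsection{Detection Boundary for General Tests}

\begin{theorem}
\label{th:binary}
Let $J=2$, $s>0$, $d\ge1$ and $L\ge L_0$, and fix $p_*\in(0,1/2]$. Under Assumption~\ref{as:model}, as $n\to\infty$,
\[
\rho_n\asymp n^{-\frac{s(2s+d)}{(s+d)(4s+d)}}.
\]
\end{theorem}

If $g$ is known, values of $\cV$ of order $n^{-s/(2s+d)}$ can be detected; see Proposition~\ref{pr:test}. Because $(2s+d)^2<(s+d)(4s+d)$, not knowing $g$ costs a power of $n$. There is no such cost in $L^2$.

The exponent has the following informal explanation. A dependence with $\cV^2\asymp\eps$ can be placed where the densities have height $\eps$, on cells of volume $\eps^{d/s}$. It is visible through the roughly $n^2\eps^{2+d/s}$ pairs of observations that share a cell. Now intersperse smooth bumps of height $\delta_n$ on which $f_1=f_2$. Each holds about one observation, so the bumps cannot be reliably located and discarded. The pairs they contribute create noise of order $n\delta_n\eps^{d/(2s)}$. Equating signal and noise gives the exponent.

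Theorem~\ref{th:binary} also limits confidence intervals. Suppose an interval for $\cV^2$ has coverage $0.9$ throughout the model, and has length at most $t$ with probability at least $0.9$ at every member with $\cV=0$. Reject independence when the interval contains a point above $t$. This test has level $0.2$, and power at least $0.9$ when $\cV^2>t$. Hence $t\ge cn^{-20/27}$ when $s=2$ and $d=1$. Null fluctuations of order $n^{-9/10}$ therefore cannot be converted into uniformly valid intervals of that length.

\subsection{Detection Boundary for Rank Tests}

Let $d=1$. A \emph{rank test} is a possibly randomized test that uses only the $X_i$ and the ranks of the $Y_i$. Any test computed after transforming $Y$ by its empirical distribution function is of this kind. Let $X_{(1)},\ldots,X_{(n)}$ be the labels listed in increasing order of $Y$. The rank vector is a uniform permutation independent of this list, so a rank test is a randomized function of the list. Let $\rho_n^{\rm rank}$ be the detection boundary when only rank tests are allowed.

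\begin{theorem}
\label{th:rank}
Let $J=2$, $d=1$, $s>1$ and $L\ge L_0$, and fix $p_*\in(0,1/2]$. Under Assumption~\ref{as:model}, as $n\to\infty$,
\[
\rho_n^{\rm rank}\asymp n^{-\frac{s}{2s+2}}.
\]
\end{theorem}

Thus ranks multiply the exponent in Theorem~\ref{th:binary} by $(4s+1)/(4s+2)$. A monotone transformation preserves $\cV$, but it need not preserve smoothness. In particular, ranks do not show which observations came from regions of low density.

The boundary is attained by a test with no tuning parameter, which is defined here for general $J$. Divide the list $X_{(1)},\ldots,X_{(n)}$ into consecutive blocks of lengths $\ell_1,\ldots,\ell_B$, and let $\hat I$ be the empirical mutual information between label and block. Reject independence when
\begin{equation}
\label{eq:rank}
\Lambda_n:=\max\left\{n\hat I-(J+1)\sum_{b=1}^B\log(1+\ell_b)\right\}\ge\log(1/\alpha),
\end{equation}
where the maximum is over all such divisions. This is a variant of the dynamic slicing test of \citet{jiang}; see also \citet{heller}. Each block is charged for the logarithm of its own length, rather than for $\log n$, and this is what allows a bound with no logarithmic factor.

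\section{Multinomial and Continuous Variables}
\label{sec:multi}

The measure $\cV$ gives every category the same weight, however rare it is. The boundary therefore depends on both $J$ and $p_*$, which may now vary with $n$. Define
\[
m=np_*,\qquad \tilde m=\min(m,m^2),\qquad N=\frac{J\tilde m}{\sqrt{\min(J,n)}}.
\]
The quantity $N$ acts as an effective sample size, and it equals $m\sqrt J$ when $m\ge1$. Put
\begin{equation}
\label{eq:eps}
\eps=\min\left[1,\ \max\left\{N^{-\frac{2s}{2s+d}},\ (\delta_n/N)^{\frac{2s}{4s+d}}\right\}\right].
\end{equation}

\subsection{Detection Boundaries}

Theorems~\ref{th:multi} and~\ref{th:rankmulti} contain Theorems~\ref{th:binary} and~\ref{th:rank}, respectively.

\begin{theorem}
\label{th:multi}
Let $s>0$, $d\ge1$, $L\ge L_0$, $J\ge2$ and $0<p_*\le1/J$. If $np_*<1$, suppose also that $p_*\le1/(2J)$. Under Assumption~\ref{as:model}, for all $n\ge n_0$,
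\[
c\sqrt\eps\le\rho_n\le C\sqrt\eps,
\]
where $c$, $C$ and $n_0$ do not depend on $J$ or $p_*$.
\end{theorem}

\begin{theorem}
\label{th:rankmulti}
Let $d=1$, $s>1$ and $L\ge L_0$, and fix $J\ge2$ and $p_*\in(0,1/J]$. Under Assumption~\ref{as:model}, $\rho_n^{\rm rank}\asymp\sqrt{\delta_n}$ as $n\to\infty$. The upper bound is attained by the test \eqref{eq:rank} and holds for every $s>0$.
\end{theorem}

\subsection{Independence Test}
\label{sec:test}

The test that attains the bound in Theorem~\ref{th:multi} gives more weight to regions where $g$ is small. It needs an estimate of $g$ that is accurate in Hellinger distance and is rarely much too small at any point. When $s>2$, a smooth density can have valleys far narrower than the smoothing bandwidth, and the next lemma allows for them.

\begin{lemma}
\label{le:envelope}
Let $[g]_s\le L$ and $k\ge1$, and divide $[0,1]^d$ into $\lceil k^{1/(s+d)}\rceil^d$ congruent cubes $Q$. There is an estimator $\hat g$, based on $k$ observations from $g$ and selected from a finite set of bounded nonnegative functions, and there are random variables $Z_Q$, such that
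\[
g\le Z_Q\,\hat g\ \text{ on }Q,\qquad \E Z_Q^2\le C,\qquad \E\int\left(\sqrt{\hat g}-\sqrt g\right)^2\le Ck^{-s/(s+d)}.
\]
\end{lemma}

Let $\cP$ be the space of polynomials of degree at most $r$, and let $D$ be its dimension. Put
\[
\tau=\max(\eps,\delta_n),\qquad\sigma=\eps^2/\tau,\qquad n'=\lfloor n/8\rfloor.
\]
Split the data into eight parts of size $n'$. The test has three steps.

(i) Compute $\hat g$ from $k=\min\{n',\lceil\tau^{-(s+d)/s}\rceil\}$ values of $Y$ in the first part, and set $u=\hat g+\tau$. Note that $k\asymp\tau^{-(s+d)/s}$. Divide each $Q$ into $\lceil(\tau/\eps)^{1/s}\rceil^d$ congruent cubes $R$, called cells. There are $K\asymp\eps^{-d/s}$ cells in all. Let $\mathcal T_R$ be the set of measurable functions $\phi$ that vanish outside $R$ and satisfy
\[
\int\phi^2u\le1,\qquad\phi^2\le K/\sigma.
\]
Choose $\phi_{R,1},\ldots,\phi_{R,D}\in\mathcal T_R$ such that
\begin{equation}
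\label{eq:features}
\sup_{\phi\in\mathcal T_R}\int\phi q\le2\sum_{i=1}^D\left|\int\phi_{R,i}\,q\right|\qquad\text{for all }q\in\cP.
\end{equation}
This is possible by Lemma~\ref{le:basis}, applied to the linear functionals $q\mapsto\int\phi q$ on $\cP$. Let $\Phi(y)\in\mathbb R^{KD}$ collect all the $\phi_{R,i}(y)$.

(ii) Let $n_j$ be the count of category $j$ in the second part, and put $v_j=n_j+\max(m,1)$. Let $\Psi(j,y)\in(\mathbb R^{KD})^J$ have $j$th component $v_j^{-1/2}\Phi(y)$ and all other components zero. This weighting is the flattening device of \citet{dk}.

(iii) Group the remaining six parts into $2n'$ triples. From a triple $(X_1,Y_1),(X_2,Y_2),(X_3,Y_3)$, form the vector $\Psi(X_1,Y_1)-\Psi(X_2,Y_3)$. Call these vectors $W_1,\ldots,W_{n'},W_1',\ldots,W_{n'}'$. Reject independence when $S>\sqrt{V/\alpha}$, where
\[
S=\sum_{i,l}\langle W_i,W_l'\rangle,\qquad V=\sum_{i,l}\langle W_i,W_l'\rangle^2.
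\]

\begin{proposition}
\label{pr:test}
Let $n\ge8$. The test has level $\alpha$ whenever $X$ and $Y$ are independent. Under Assumption~\ref{as:model}, it has power at least $1-\alpha$ when $\cV^2>C\eps$. If $g$ is known, both conclusions hold with $\delta_n$ replaced by $0$ in $\eps$ and $\tau$, on taking $\hat g=g$ and $K\asymp\eps^{-d/s}$ congruent cells.
\end{proposition}

\subsection{Illustrative Examples}

Table~\ref{tab:rates} specializes the theorems to univariate densities with bounded second derivatives. With comparable category probabilities, the cost of not knowing $g$ disappears once $J$ reaches $n^{1/3}$. A second change occurs at $J=n$, where the $p_j$ can no longer be estimated to within a constant factor. The boundary tends to zero if and only if $J=o(n^{3/2})$, so dependence can be detected even when most categories are never observed.

\begin{table}[ht]
\centering
\caption{Order of the smallest detectable $\cV$ when $s=2$, $d=1$ and $L\ge L_0$.\label{tab:rates}}
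\begin{tabular}{lll}
\toprule
Setting & Case & Boundary\\
\midrule
$J$ and $p_*$ fixed & all tests & $n^{-10/27}$\\
 & rank tests & $n^{-1/3}$\\
\midrule
$J=2$, $m=np_*$ & $n^{5/6}\le m\le n/2$ & $n^{-4/27}m^{-2/9}$\\
 & $1\le m\le n^{5/6}$ & $m^{-2/5}$\\
\midrule
$p_*=1/(2J)$ & $2\le J\le n^{1/3}$ & $J^{1/9}n^{-10/27}$\\
 & $n^{1/3}\le J\le n$ & $J^{1/5}n^{-2/5}$\\
 & $n\le J\le n^{3/2}$ & $J^{2/5}n^{-3/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Final Remarks}
\label{sec:final}

For H\"older densities on a cube, Theorem~\ref{th:multi} gives the limit to which the independence test of \citet{yang} can be improved. For $s>1$ and a fixed number of categories with probabilities bounded below, Theorem~\ref{th:rankmulti} gives the limit for tests that keep their rank transformation. Both are worst-case statements, and we have not determined the power of their particular statistic. At $s=2$ the two boundaries differ by a factor of order $n^{1/27}$, so the rank test \eqref{eq:rank} may well be preferable at ordinary sample sizes. The test of Section~\ref{sec:test} uses $s$, $L$ and $p_*$, and was not designed for ease of computation.

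Adaptation of that test to unknown $s$ is left open, as is the boundary for rank tests when $s\le1$ or when $J$ grows. The condition $s>1$ enters because our construction needs a renewal process with tail index strictly between $1/(s+1)$ and $1/2$.

\appendix
\section{Appendix}

\subsection{Preliminaries}

Write $\Delta_j=f_j-g$. By Taylor's theorem, on a cube of side $h$, each of $g$ and $\Delta_j$ is uniformly within $Ch^s$ of an element of $\cP$. Taking $h=1$, and using $\int g=1$ and the equivalence of norms on $\cP$, gives $g\le C$.

For $w\ge0$, let $\omega(x;w)=x^2/(w+|x|)$, with $0/0=0$ throughout. This function increases with $|x|$, and $\omega(tx;w)\le t^2\omega(x;w)$ for $t\ge1$. For $x,w\ge0$,
\begin{equation}
\label{eq:omega}
\tfrac14\,\omega(x-w;w)\le(\sqrt x-\sqrt w)^2\le2\,\omega(x-w;w).
\end{equation}
Since $\cV^2=(J-1)^{-1}\min_{w\in L^2}\sum_j\int(\sqrt{f_j}-w)^2$,
\begin{equation}
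\label{eq:center}
\cV^2\le\frac2J\sum_j\int\left(\sqrt{f_j}-\sqrt g\right)^2.
\end{equation}
Definition \eqref{eq:eps} gives
\begin{equation}
\label{eq:balance}
N^2\sigma^2\le\eps^{-d/s},\qquad\text{with equality if }N\ge1.
\end{equation}
Also, $Jm\le n$ implies $N^2\le Jm^2$. The next lemma is Auerbach's classical determinant argument.

\begin{lemma}
\label{le:basis}
A nonempty bounded subset of a $D$-dimensional real vector space contains elements $e_1,\ldots,e_D$ such that each of its elements has the form $\sum_it_ie_i$ with all $|t_i|\le2$.
\end{lemma}

\begin{proof}
Choose from the set a basis of its span whose absolute determinant is at least half the supremum over all such bases, and apply Cramer's rule. If the span has dimension less than $D$, complete the list with arbitrary elements of the set and give them coefficient zero.
\end{proof}

\subsection{Proof of Lemma~\ref{le:envelope}}

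Fix a cube $Q$. In this subsection integrals are over $Q$, $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, and $\cP_+$ is the set of elements of $\cP$ that are nonnegative on $Q$. For $q_0\in\cP_+$, let $\mathcal B(q_0,t)=\{q\in\cP_+:H^2(q,q_0)\le t\}$.

\begin{lemma}
\label{le:ball}
Let $t\ge1$. There is a bounded function $w$ with $\int\omega(w;q_0)\le16D^3t$ such that $|q-q_0|\le w$ for every $q\in\mathcal B(q_0,t)$. A subset of $\mathcal B(q_0,t)$ whose points are at $H$-distance at least $1$ from one another has at most $Ct^D$ elements.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:basis} to $\mathcal B(q_0,t)-q_0$ and put $w=2\sum_i|e_i|$. Then $\omega(w;q_0)\le4D^2\sum_i\omega(e_i;q_0)$, and \eqref{eq:omega} gives the first claim.

Suppose that the coefficients of $q-q_0$ and $q'-q_0$ differ by at most $2\gamma$ in each coordinate, where $\gamma=1/(49D^3t)$. Then $|q-q'|\le\gamma w$. Where $w\le q_0/2$, we have $q\ge q_0/2$, so $(\sqrt q-\sqrt{q'})^2\le2\gamma^2w^2/q_0\le3\gamma\,\omega(w;q_0)$. Elsewhere, $(\sqrt q-\sqrt{q'})^2\le\gamma w\le3\gamma\,\omega(w;q_0)$. Hence $H(q,q')<1$. The cube $[-2,2]^D$ is covered by $Ct^D$ boxes of side $2\gamma$, which proves the second claim.
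\end{proof}

Put $\lambda=kg$. Adding a constant to the Taylor polynomial gives $q^*\in\cP_+$ with $\lambda\le q^*$ and $\int(q^*-\lambda)\le C_0$, where $C_0$ depends only on $s,d,L$. Thus $H^2(\lambda,q^*)\le C_0$ and $q^*\in\mathcal B(0,k+C_0)$. Let $\mathcal N$ be a maximal $1$-separated subset of this ball. It is finite by Lemma~\ref{le:ball}, and it contains a point $q_0$ with $H(q_0,q^*)\le1$. Hence $b:=H(\lambda,q_0)\le C$.

We first select a point of $\mathcal N$ by pairwise tests, following \citet{birge}. For $q,q'\in\mathcal N$, let
\[
T(q,q')=\sum_{i:\,Y_i\in Q}\frac{q'-q}{q'+q}(Y_i)-\frac12\int(q'-q).
\]
Let $\hat q$ minimize $\mathrm{crit}(q)=\max\{H(q,q'):q'\in\mathcal N,\ T(q,q')\ge0\}$. Since $T$ is antisymmetric, $H(\hat q,q_0)\le\max\{\mathrm{crit}(\hat q),\mathrm{crit}(q_0)\}=\mathrm{crit}(q_0)$.

Take $q'\in\mathcal N$ with $H(q_0,q')\ge10b$. Put $\phi=(q'-q_0)/(q'+q_0)$ and $x=\int\phi^2(q'+q_0)\ge H^2(q_0,q')$. Then $|\phi|\le1$, $\|\phi\sqrt{q_0}\|_2\le\sqrt x$ and $\|\phi\sqrt\lambda\|_2\le\sqrt x+b$. By the Cauchy--Schwarz inequality,
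\[
\E T(q_0,q')=\int\phi(\lambda-q_0)-\frac x2\le b(2\sqrt x+b)-\frac x2\le-\frac x4.
\]
The variance is at most $\int\phi^2\lambda\le2x$, so Bernstein's inequality gives $\Pr\{T(q_0,q')\ge0\}\le e^{-cx}$. By Lemma~\ref{le:ball}, for $t\ge\max(1,100b^2)$,
\[
\Pr\{\mathrm{crit}(q_0)^2>t\}\le\sum_{i\ge0}C(2^{i+1}t)^De^{-c2^it}\le Ce^{-ct/2}.
\]
Therefore $Z_Q=\max\{1,H^2(\hat q,q^*)\}$ satisfies $\E Z_Q^2\le C$.

Now let $w$ be the function given by Lemma~\ref{le:ball} for $\mathcal B(\hat q,1)$, and define $\hat g=(\hat q+w)/k$ on $Q$. Because $H^2(\cdot,\hat q)$ is convex, $(1-1/Z_Q)\hat q+q^*/Z_Q$ belongs to $\mathcal B(\hat q,1)$. It follows that $\lambda/Z_Q\le q^*/Z_Q\le\hat q+w$, that is, $g\le Z_Q\hat g$. By \eqref{eq:omega}, $H^2(\hat q+w,\hat q)\le C$, and the triangle inequality gives $\E H^2(\hat g,g)\le C/k$. Summing over the cubes completes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:test}}

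Condition on the first two parts of the data. Under independence, the vectors $W_i$ and $W_l'$ are independent and symmetric about zero. Multiplying them by independent random signs changes neither their joint distribution nor $V$, and the mean of $S^2$ over the signs is $V$. Markov's inequality gives the level.

For the power we may assume $N\ge1$, since otherwise $\eps=1$ and the claim is vacuous. Then \eqref{eq:balance} gives $K\le CN^2\sigma^2$.

\emph{The features retain the dependence.} Write
\[
|f|_R=\sup_{\phi\in\mathcal T_R}\int\phi f,\qquad a_j=\left\|\int\Phi\Delta_j\right\|^2,\qquad\bar a=\frac1J\sum_ja_j.
\]
On a cell $R$, there is $q\in\cP$ with $|\Delta_j-q|\le C\eps$. Since $u\ge\tau$,
$|\Delta_j-q|_R^2\le\int_R(\Delta_j-q)^2/u\le C\sigma/K$.
By \eqref{eq:features}, $|\Delta_j|_R\le2\sum_i|\int\phi_{R,i}\Delta_j|+(2D+1)|\Delta_j-q|_R$. Hence
\begin{equation}
\label{eq:cells}
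\sum_R|\Delta_j|_R^2\le C(a_j+\sigma).
\end{equation}
Let $x=\int_R\omega(\Delta_j;u)$. The restriction to $R$ of $(x+\sigma/K)^{-1/2}\Delta_j/(u+|\Delta_j|)$ belongs to $\mathcal T_R$. So $|\Delta_j|_R^2\ge x^2/(x+\sigma/K)\ge x-\sigma/K$, and summing over the cells gives
\[
x_j:=\int\omega(\Delta_j;u)\le C(a_j+\sigma).
\]
Put $\Omega=\int(\sqrt u-\sqrt g)^2$. Where $u\le4g$, we have $\omega(\Delta_j;g)\le4\,\omega(\Delta_j;u)$. On the complementary set, the integral of $u$ is at most $4\Omega$, and
\[
\omega(\Delta_j;g)\le|\Delta_j|\le\omega(\Delta_j;u)+\sqrt{u\,\omega(\Delta_j;u)}.
\]
Thus $\int\omega(\Delta_j;g)\le4x_j+2\sqrt{\Omega x_j}$. By \eqref{eq:omega}, \eqref{eq:center} and concavity,
\begin{equation}
\label{eq:signal}
\cV^2\le C\left\{\bar a+\sigma+\sqrt{\Omega(\bar a+\sigma)}\right\}.
\end{equation}

\emph{The estimated weights are adequate.} Let $m_j=np_j\ge m$. The count $n_j$ is binomial, so $\E\{(n_j+1)(n_j+2)\}^{-1}\le(n'p_j)^{-2}$. Consequently
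\[
\E(m_j^2/v_j^2)\le C\min(1,m_j),\qquad\E(v_j/m_j^2)\le2/\tilde m.
\]
Write $Z_R=Z_Q$ for $R\subset Q$. The $v_j$ are independent of the $a_j$. By Lemma~\ref{le:envelope} and Markov's inequality, with probability at least $1-\alpha/2$,
\begin{equation}
\label{eq:good}
\Omega\le C\tau,\quad\sum_RZ_R^2\le CK,\quad\sum_j\frac{m_j^2}{v_j^2}\le C\min(J,n),\quad\sum_j\frac{a_jv_j}{m_j^2}\le\frac{CJ\bar a}{\tilde m}.
\end{equation}
Condition on values of the first two parts that satisfy \eqref{eq:good}, and put $A=\bar a/\sigma$. Since $\sigma\le\eps$ and $\tau\sigma=\eps^2$, \eqref{eq:signal} gives $\cV^2\le C(1+A)\eps$. So $A$ exceeds any prescribed constant if the constant in the proposition is large enough.

Let $\mu=\E W_1$. Its $j$th component is $p_jv_j^{-1/2}\int\Phi\Delta_j$. The Cauchy--Schwarz inequality and the last bound in \eqref{eq:good} give
\begin{equation}
\label{eq:mean}
\Gamma:=n^2\|\mu\|^2=\sum_j\frac{m_j^2a_j}{v_j}\ge cJ\tilde m\bar a=cA\Gamma_0,\qquad\text{where }\Gamma_0=J\tilde m\sigma.
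\end{equation}

\emph{The noise is small.} Let $G=\E W_1W_1^\top$. In the positive semidefinite order, $G$ is at most the block diagonal matrix whose block indexed by $(j,R)$ has entries
\[
\frac{2p_j}{v_j}\int\phi_{R,i}\,\phi_{R,l}\,(2g+\Delta_j).
\]
We have $|\int\phi_{R,i}\phi_{R,l}\,g|\le Z_R$. Also, $\pm\sqrt{\sigma/K}\,\phi_{R,i}\phi_{R,l}\in\mathcal T_R$, so $|\int\phi_{R,i}\phi_{R,l}\Delta_j|\le\sqrt{K/\sigma}\,|\Delta_j|_R$. The Frobenius norm is monotone on positive semidefinite matrices. By \eqref{eq:cells} and \eqref{eq:good},
\begin{align*}
n^2\|G\|_F^2&\le C\sum_j\frac{m_j^2}{v_j^2}\left(K+\frac{Ka_j}{\sigma}\right)\\
&\le C\left\{K\min(J,n)+\frac{K\Gamma}{\sigma\max(m,1)}\right\}\le C(\Gamma_0^2+\Gamma_0\Gamma).
\end{align*}
The last step uses $K\le CN^2\sigma^2$ and $N^2\le Jm^2=J\tilde m\max(m,1)$. By \eqref{eq:mean}, the ratio $\zeta=\|G\|_F/(n'\|\mu\|^2)$ is at most $CA^{-1/2}$ when $A\ge1$.

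Finally, $\E S=n'^2\|\mu\|^2$ and $\E V=n'^2\|G\|_F^2=\zeta^2(\E S)^2$, while
\[
\mathrm{Var}\,S\le2n'^3\mu^\top G\mu+n'^2\|G\|_F^2\le(2\zeta+\zeta^2)(\E S)^2.
\]
The test rejects unless $S\le\E S/2$ or $V\ge\alpha(\E S)^2/4$. These events have total probability at most $4(2\zeta+\zeta^2)+4\zeta^2/\alpha$, which is less than $\alpha/2$ for large $A$.

When $g$ is known, the same proof applies with $Z_R=1$ and $\Omega\le\tau$. \qed

\subsection{Proof of Theorem~\ref{th:multi}}

The upper bound is Proposition~\ref{pr:test}. For the lower bound, let $P_\lambda$ denote the law of a Poisson process with finite intensity measure $\lambda$, and let $|\lambda|$ be the total mass.

\begin{lemma}
\label{le:decoy}
Let $\varphi_1,\ldots,\varphi_k$ have disjoint supports and satisfy $|\varphi_i|\le1$, $\int\varphi_i\,\mathrm d\lambda=0$ and $\int\varphi_i^2\,\mathrm d\lambda\le z$. For $t,\pi\in(0,1]$ and independent uniform signs $\xi_i$, let
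\[
\mathbb P_0=\pi P_\lambda+(1-\pi)P_{t\lambda},\qquad\mathbb P_1=\pi P_\lambda+(1-\pi)\E_\xi P_{t(1+\sum_i\xi_i\varphi_i)\lambda}.
\]
If $kt^4z^2\le1$, then $\chi^2(\mathbb P_1\|\mathbb P_0)\le\pi^{-1}e^{(1-t)^2|\lambda|}kt^4z^2$.
\end{lemma}

\begin{proof}
Let $\mathcal L_\xi$ be the density of $P_{t(1+\sum_i\xi_i\varphi_i)\lambda}$ with respect to $P_\lambda$, where $\xi=0$ is also allowed. The exponential formula for Poisson processes gives
\[
\int\mathcal L_\xi\mathcal L_{\xi'}\,\mathrm dP_\lambda=\exp\left\{(1-t)^2|\lambda|+t^2\sum_i\xi_i\xi_i'\int\varphi_i^2\,\mathrm d\lambda\right\}.
\]
Hence $\int(\E_\xi\mathcal L_\xi-\mathcal L_0)^2\,\mathrm dP_\lambda\le e^{(1-t)^2|\lambda|}\{\cosh^k(t^2z)-1\}$. Now use $\mathrm d\mathbb P_0/\mathrm dP_\lambda\ge\pi$ and $\cosh x\le e^{x^2/2}$.
\end{proof}

Fix smooth functions $\psi$ and $\varphi$ with compact support in $(0,1)^d$, such that $0\le\psi\le1$, $\psi=1$ on $[1/4,3/4]^d$, $|\varphi|\le1$, $\int\varphi=0$ and $\varphi\not\equiv0$. Fix a smooth density $f_\circ$ with compact support in $(1/2,1)^d$. Let $\kappa=(1-2\alpha)/8$ and $J'=\lfloor J/2\rfloor$, and let $\eta\in(0,1]$ be a small constant.

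Divide $[0,1/2]^d$ into $\lceil\tau^{-1/s}\rceil^d$ congruent cubes $Q$. In each, divide the concentric cube of half the side into $\lceil(\tau/\eps)^{1/s}\rceil^d$ congruent cells $R$. The number $K$ of cells satisfies $\eps^{-d/s}\le K\le4^d\eps^{-d/s}$, so $N^2\sigma^2\le K$ by \eqref{eq:balance}. Let $\psi_Q$ and $\varphi_R$ be $\psi$ and $\varphi$ translated and dilated to $Q$ and $R$, with unchanged heights. For $b_Q\in\{0,1\}$ and $\xi_{jR}\in\{0,\pm1\}$, define
\[
F_j=f_\circ+\eta\sum_Q\left\{b_Q\,\tau\psi_Q+(1-b_Q)\,\eps\left(\psi_Q+\sum_{R\subset Q}\xi_{jR}\varphi_R\right)\right\}.
\]
These functions are nonnegative and have a common integral in $[1,2]$. The sides of $Q$ and $R$ are at least $\tau^{1/s}/4$ and $\eps^{1/s}/16$, so $f_j=F_j/\int F_j$ satisfies $[f_j]_s\le L_0$ for a suitable $L_0(s,d)$. We always take $\xi_{jR}=0$ for $j>J'$. Under the null hypothesis, all $\xi_{jR}$ are zero.

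Given weights $w_j>0$ with $\sum_jw_j\ge1/2$, put $p_j=w_j/\sum_lw_l$, and consider the Poisson process with intensity $4nw_jF_j(y)$. Its total intensity is at least $2n$, so it has at least $n$ points with probability at least $1-2/n$. In that case, $n$ of its points selected at random form an independent sample from $p_jf_j(y)$.

\emph{Case $m\ge1$.} Take $w_j=p_*$ for $j<J$ and $w_J=1-(J-1)p_*$. Under both hypotheses, let the $b_Q$ be independent Bernoulli$(\kappa)$. Under the alternative, let the $\xi_{jR}$ with $j\le J'$ be independent uniform signs. Call the parameters \emph{good} if at least half of the $b_Q$ are zero. By Markov's inequality, this has probability at least $1-2\kappa$.

The restrictions of the process to the sets $\{1,\ldots,J\}\times Q$ are independent, and the rest of the process has the same law under both hypotheses. Each restriction has the form in Lemma~\ref{le:decoy}, with
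\[
\lambda(j,y)=4nw_j\eta\tau\psi_Q(y),\qquad t=\eps/\tau,\qquad\pi=\kappa,\qquad z=4m\eta\tau/K.
\]
Either $t=1$, or $\tau=\delta_n$ and $|\lambda|\le4n\delta_n^{1+d/s}=4$. In both cases $(1-t)^2|\lambda|\le4$. There are $J'K$ signs in all, so for small $\eta$ the sum of the $\chi^2$ divergences is at most
\[
CJKt^4z^2\le C\eta^2Jm^2\sigma^2/K\le C\eta^2.
\]

\emph{Case $m<1$.} Here $N^2\le Jm^2\le n$, so $\eps\ge\delta_n$ and $\tau=\sigma=\eps$. Take all $b_Q=0$, and $w_j=1/\{2(J-J')\}$ for $j>J'$. Under both hypotheses, declare each $j\le J'$ \emph{heavy}, independently, with probability $\pi=\kappa\min(J,n)/J$. A heavy category has $w_j=1/n$ and $\xi_{jR}=0$. Every other $j\le J'$ has $w_j=p_*$ and, under the alternative, independent uniform signs $\xi_{jR}$.

Call the parameters \emph{good} if at most $\min(J,n)/4$ categories are heavy. This again has probability at least $1-2\kappa$. Since $p_*\le1/(2J)$, good parameters have $\sum_jw_j\le1$ and $p_j\ge w_j\ge p_*$.

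The processes in different categories are independent. For $j\le J'$, Lemma~\ref{le:decoy} applies with $\lambda=4(f_\circ+\eta\eps\sum_Q\psi_Q)$, $|\lambda|\le8$, $t=m$ and $z=4\eta\eps/K$. For small $\eta$, the sum of the $\chi^2$ divergences is at most
\[
CJKm^4z^2/\pi\le C\eta^2N^2\sigma^2/K\le C\eta^2.
\]

\emph{Conclusion.} Because $1+\chi^2$ is multiplicative over independent components, $\eta$ can be fixed so that, in both cases, the null and alternative mixtures are within $\kappa$ in total variation.

For good parameters under the alternative, at least $J/12$ categories have nonzero signs on at least half of the cells. If $j$ is such a category and $l>J'$, then $\int(\sqrt{f_j}-\sqrt{f_l})^2\ge c\eta\eps$. Hence $\cV^2>c_1\eps$ for a constant $c_1>0$.

Suppose a test had level $\alpha$, and power $1-\alpha$ whenever $\cV^2>c_1\eps$. Applied to $n$ points of the Poisson process, it would distinguish the two mixtures with error probabilities summing to at most $2\alpha+4\kappa+4/n$. For $n\ge4/\kappa$, this is less than $1-\kappa$, which contradicts the bound on total variation. \qed

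\subsection{Proof of the Upper Bound in Theorem~\ref{th:rankmulti}}

\emph{Level.} For a string $x$ of labels, let $M(x)$ be its largest probability under independent sampling from a single distribution on $\{1,\ldots,J\}$. If $x$ is divided into blocks $x_1,\ldots,x_B$, then $e^{n\hat I}=\prod_bM(x_b)/M(x)$. The strings with a given vector of counts contribute at most $1$ to $\sum_xM(x)$, so the sum over strings of length $\ell$ is at most $(1+\ell)^{J-1}$. Under independence, the sorted list equals $x$ with probability at most $M(x)$. Therefore
\[
\E e^{\Lambda_n}\le\sum_B\ \sum_{\ell_1+\cdots+\ell_B=n}\ \prod_b(1+\ell_b)^{-2}\le1,
\]
where the last step follows by induction on $n$ from $\sum_{\ell\ge1}(1+\ell)^{-2}<1$. Markov's inequality gives the level.

\emph{A partition adapted to $g$.} Write $\delta=\delta_n$, so that $\delta^{-1/s}=n\delta$. Let $u=g+\delta$, and write $f(I)=\int_If$. Starting from $0$, cut $[0,1]$ each time $u$ reaches half or twice its value at the previous cut. This yields finitely many pieces. The starting values $b$ of $u$ on these pieces belong to a geometric sequence of ratio $2$ in $[\delta,C]$, and $b/2\le u\le2b$ on each piece.

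There are at most $Cb^{-1/s}$ pieces with starting value $b$. To see this, cover $[0,1]$ by $Cb^{-1/s}$ windows on each of which $u$ is within $b/8$ of some $q\in\cP$. If such a piece lies inside a window and is not the last piece, then $q$ crosses $3b/4$ or $3b/2$ in its interior. So each window contains at most $2r+1$ of these pieces, and every remaining piece contains an endpoint of a window.

Divide each piece into as few equal intervals as possible of length at most $(b\delta)^{1/(2s)}$. Then divide each interval into $r+1$ equal parts, and call the resulting partition $\mathcal I$. The number of its members with starting value $b$ is at most $C(b\delta)^{-1/(2s)}=Cn\delta\,(b/\delta)^{-1/(2s)}$. Each satisfies $ng(I)\le2(b/\delta)^{1+1/(2s)}$. Summing over $b$ gives
\begin{equation}
\label{eq:cost}
\sum_{I\in\mathcal I}\left[1+\log\{1+ng(I)\}\right]\le Cn\delta.
\end{equation}

A polynomial in $\cP$ whose integrals over $r+1$ disjoint intervals vanish has $r+1$ roots, and so is zero. By scaling and the equivalence of norms, $\int_{I'}q^2\le C\sum_Iq(I)^2/|I|$ when the $I$ are the $r+1$ equal parts of $I'$. On each interval $I'$ formed before the last subdivision, $\Delta_j$ is within $C\sqrt{b\delta}$ of some $q\in\cP$, and $u\asymp b$. It follows that
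\[
\int\frac{\Delta_j^2}{u}\le C\sum_{I\in\mathcal I}\frac{\Delta_j(I)^2}{u(I)}+C\delta.
\]
Since $f_j\le g/p_*$, we have $(\sqrt{f_j}-\sqrt g)^2\le2\Delta_j^2/u+C\delta$ and $\Delta_j(I)^2/u(I)\le C\{\sqrt{f_j(I)}-\sqrt{g(I)}\}^2$. By \eqref{eq:center},
\begin{equation}
\label{eq:table}
\cV^2\le C\sum_{j,I}\left\{\sqrt{p_jf_j(I)}-\sqrt{p_jg(I)}\right\}^2+C\delta.
\end{equation}

\emph{Power.} Use in \eqref{eq:rank} the blocks formed by the members of $\mathcal I$ that contain observations. Measure the distance between probability tables by the Euclidean distance between their square roots. Let $e$ be the distance between $\{p_jf_j(I)\}$ and its empirical version. By \eqref{eq:cost}, $\E e^2\le J|\mathcal I|/n\le C\delta$. Taking marginals does not increase this distance, so the products of the marginals of the two tables are within $2e$.

Kullback--Leibler divergence is at least the squared distance. Thus \eqref{eq:table} gives $\hat I^{1/2}\ge c\cV-C\sqrt\delta-3e$. By Jensen's inequality and \eqref{eq:cost}, the penalty in \eqref{eq:rank} has expectation at most $Cn\delta$. With probability at least $1-\alpha$, therefore,
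\[
\Lambda_n\ge n\left(c\cV-C\sqrt\delta\right)_+^2-Cn\delta.
\]
Since $n\delta\ge1$, this exceeds $\log(1/\alpha)$ once $\cV/\sqrt\delta$ exceeds a large constant. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{th:rankmulti}}

\citet{harris} showed that slightly biased coin tosses can be hidden among fair ones if they occur at the times of a renewal process whose renewal probabilities are square summable; see also \citet{levin}. We construct smooth densities for which the informative ranks lie in such a process, and then use their second moment argument.

\emph{Construction.} Since $s>1$, we can fix $\nu$ with $1/(s+1)<\nu<1/2$. Let $A_1,A_2,\ldots$ be independent. For odd $i$, let $A_i$ be standard exponential. For even $i$, let $A_i$ be positive stable with $\E e^{-tA_i}=e^{-t^\nu}$. The stable law has finite moments of all positive orders below $\nu$, so $\E A_i^{1/(s+1)}<\infty$.

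Fix a smooth probability density $\psi$ with compact support in $(0,1)$, and a smooth $\varphi\not\equiv0$ with $|\varphi|\le\psi$ and $\int\varphi=0$. Let $k=\lfloor c_2n^{1/(s+1)}\rfloor$. Place $2k$ adjacent intervals $[y_i,y_i+h_i]$ starting at $0$, with $h_i=(A_i/n)^{1/(s+1)}$. Put $\psi_i(y)=h_i^{-1}\psi\{(y-y_i)/h_i\}$, and define $\varphi_i$ in the same way. Let $\beta=n^{-1}\sum_{i\le2k}A_i$.

The sum of the $k$ stable variables is distributed as $k^{1/\nu}A_2$, and $1/\nu<s+1$, so $\beta\to0$ in probability. By the law of large numbers, for small $c_2$ and some deterministic $\beta_n\to0$, the event
\[
\mathcal E=\left\{\sum_{i\le2k}h_i\le\frac12,\quad\sum_{i\le2k,\ i\text{ odd}}A_i\ge\frac k2,\quad\beta\le\beta_n\right\}
\]
has probability tending to one. On $\mathcal E$, for large $n$, take $p_j=1/J$ and
\[
g=(1-\beta)f_\circ+\frac1n\sum_{i\le2k}A_i\psi_i,\qquad f_j=g+\frac{\eta\,e_j}{n}\sum_{i\le2k,\ i\text{ odd}}A_i\varphi_i.
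\]
Here $f_\circ$ is a fixed smooth density with compact support in $(1/2,1)$, $(e_1,\ldots,e_J)=(1,-1,0,\ldots,0)$, and $\eta\in(0,1]$ is a small constant. The choice of $h_i$ gives $[A_i\psi_i/n]_s=[\psi]_s$ and $[A_i\varphi_i/n]_s=[\varphi]_s$. The supports for different $i$ are disjoint, so $[f_j]_s\le L_0$ for a suitable $L_0(s)$. Moreover, on $\mathcal E$,
\begin{equation}
\label{eq:ranksep}
\cV^2\ge c\int\frac{(f_1-f_2)^2}{g}\ge\frac{c\eta^2}{n}\sum_{i\le2k,\ i\text{ odd}}A_i\ge c\eta^2\delta_n.
\end{equation}

\emph{Poisson approximation.} Define a law $\mathbb Q$ on strings of $n$ labels as follows, without restricting to $\mathcal E$. Draw the $A_i$, and then a Poisson process with intensity $\sum_{i\le2k}A_i\psi_i$. Independently give each point $y$ the label $j$ with probability $\{1+e_j\theta(y)\}/J$, where $\theta=\eta\varphi_i/\psi_i$ on the $i$th interval if $i$ is odd, and $\theta=0$ otherwise. List the labels from left to right, append independent uniform labels, and keep the first $n$.

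Given $(A_i)\in\mathcal E$, the actual list $X_{(1)},\ldots,X_{(n)}$ is generated in the same way, except that the number of points in $[0,1/2]$ is Binomial$(n,\beta)$ rather than Poisson$(n\beta)$. These two laws are within $\beta$ in total variation \citep{barbour}. So the law of the actual list, averaged over the $A_i$ conditionally on $\mathcal E$, is within $o(1)$ of $\mathbb Q$.

\emph{The renewal structure.} Continue the Poisson construction through all $i\ge1$, and let $\mathcal S$ be the set of ranks of the points in odd intervals. The counts in the intervals are independent. An odd interval has $l$ points with probability $2^{-l-1}$. The count in an even interval has generating function $e^{-(1-z)^\nu}$.

Thus $\mathcal S$ can be generated by tossing a fair coin. A head adds one point to the list, and its rank belongs to $\mathcal S$. A tail adds a run of points outside $\mathcal S$, whose length has generating function $e^{-(1-z)^\nu}$. Hence $\mathcal S\cup\{0\}$ is a renewal process, and for $|z|<1$,
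\[
\sum_{t\ge1}\Pr(t\in\mathcal S)\,z^t=\frac z2\sum_{l\ge0}\left\{\frac{z+e^{-(1-z)^\nu}}2\right\}^l=\frac{z}{2-z-e^{-(1-z)^\nu}}.
\]
On the closed unit disc, the denominator vanishes only at $z=1$, where it is asymptotic to $(1-z)^\nu$. The generating function is therefore bounded in modulus by $C|1-z|^{-\nu}$. Since $2\nu<1$, Parseval's identity on circles of radius tending to one gives
\[
U:=\sum_{t\ge1}\Pr(t\in\mathcal S)^2<\infty.
\]
The constant $U$ depends only on $\nu$. If $\mathcal S'$ is an independent copy of $\mathcal S$, both processes restart at each common point. So $|\mathcal S\cap\mathcal S'|$ has a geometric distribution on $\{0,1,\ldots\}$ with mean $U$.

\emph{Conclusion.} Given the $A_i$ and the locations of the points, the labels under $\mathbb Q$ are independent. The $t$th label equals $j$ with probability $(1+e_j\theta_t)/J$, where $|\theta_t|\le\eta\,1(t\in\mathcal S)$. Let $\mathbb Q_0$ be the uniform law on strings, which is the law of the list under independence when $p_j=1/J$. If $(\theta_t')$ is an independent copy of $(\theta_t)$ and $\eta^2U<1$, then
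\[
1+\chi^2(\mathbb Q\|\mathbb Q_0)=\E\prod_{t=1}^n\left(1+\frac2J\theta_t\theta_t'\right)\le\E(1+\eta^2)^{|\mathcal S\cap\mathcal S'|}=\frac1{1-\eta^2U}.
\]
Fix $\eta$ so small that $\mathbb Q$ and $\mathbb Q_0$ are within $(1-2\alpha)/2$ in total variation. Every rank test of level $\alpha$ then has average power at most $1/2+o(1)<1-\alpha$ over the alternatives constructed on $\mathcal E$. By \eqref{eq:ranksep}, $\rho_n^{\rm rank}\ge c\sqrt{\delta_n}$ for large $n$. \qed

\end{document}
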